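# AN ADDITIVE RECURSION AND TWO-SIDED BOUNDS FOR THE SMALLEST NONZERO EIGENVALUE OF AN ALIGNMENT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Ye bounded the smallest nonzero eigenvalue of an alignment matrix from below by a recursively computed product, and asked how to improve the bound for more than two submatrices. For every fully overlapped collection, we replace the product by the reciprocal of a sum. The new bound is never smaller than the old one. If each overlap used in the recursion has the least admissible number of rows, it loses at most a factor of one plus the depth of the recursion. For collections whose overlaps are organized along a junction tree, we also determine the eigenvalue by a closed formula, up to a factor that depends only on the number of columns and on how often a row is repeated. The coefficients are best possible for chains in which only neighbors overlap. A less explicit two-sided estimate, with a factor depending on the width of the collection, needs no overlap condition.

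**Key words.** Alignment matrix, smallest nonzero eigenvalue, two-sided bounds, junction tree, nonlinear manifold learning.

**Subject classifications.** 65F15, 15A18, 15A42.

## 1. Introduction

Let $Z_1,\dots,Z_s$ be submatrices formed from rows of $Z\in\mathbb C^{N\times\ell}$. Let $\Phi_j$ be the orthogonal projector onto the orthogonal complement of the column space of $Z_j$, padded with zeros to size $N\times N$. The *alignment matrix* of the collection $\boldsymbol Z=\{Z_j\}$ is

$$P=\sum_{j=1}^s\Phi_j. \tag{1.1}$$

The LTSA method of manifold learning [12] recovers global coordinates from the null space of $P$, which is the column space of $Z$ when $\boldsymbol Z$ is fully overlapped [5, 9]. How much error this recovery tolerates is governed by the smallest nonzero eigenvalue $\lambda^+_{\min}(P)$.

Li, Li and Ye [5, Theorem 4.1] proved $\lambda^+_{\min}(P)\ge\alpha(\boldsymbol Z)$ for fully overlapped collections. Their bound merges two groups of submatrices at a time and loses a factor at each merge. It is asymptotically sharp for $s=2$, but they found it far too small for large $s$ and listed its improvement as an open problem. Zha and Zhang [11] related the eigenvalue to the size of the overlap, and Ye and Zhi [10] extended the results of [5] to sections of different dimensions. To our knowledge, these works do not control the loss as $s$ grows.

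This paper proves three results.

1. For every fully overlapped collection, a recursion in which the losses add gives a bound $\beta(\boldsymbol Z)$ with $\alpha(\boldsymbol Z)\le\beta(\boldsymbol Z)\le\lambda^+_{\min}(P)$. If every merge has an overlap of exactly $\ell$ rows, then $\lambda^+_{\min}(P)\le(h+1)\beta(\boldsymbol Z)$, where $h$ is the depth of the recursion (Theorem 4.1). This covers both test families on which $\alpha$ performed poorly in [5]. For equally spaced points on a line, a balanced recursion gives the correct order $N^{-4}$, while $\alpha$ decays faster than every power of $N$.

2. If the partitioning graph is connected, there is a lower bound in closed form. When the collection has a junction tree in this graph, the bound is exact up to a factor depending only on $\ell$ and the largest multiplicity of a row (Theorem 5.1). For a chain in which neighbors overlap fully and other pairs are disjoint, the result is
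$$2\gamma-\tfrac12\le 1/\lambda^+_{\min}(P)\le 4\ell\gamma+1,$$
where $\gamma$ is the largest norm of $s-1$ explicit $\ell\times\ell$ matrices. Neither coefficient of $\gamma$ can be improved.

3. For any collection with $P\neq0$, local traces of $P^\dagger$ determine $\lambda^+_{\min}(P)$ up to a factor of six times the width of the collection (Theorem 6.1).

The first result uses the stable splitting viewpoint of Schwarz methods [8]. Multiplicative recursions for sums of projectors are also used for spin systems [3]. The second result follows the idea of estimating a spectral gap through a weighted Hardy inequality [6, 7], and for trees other than paths it relies on the matrix Carleson embedding theorem [1, 4].

Section 2 fixes the setting. Section 3 treats a single merge, and Section 4 iterates it. The closed formula is derived in Section 5, and Section 6 deals with arbitrary collections.

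**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^\dagger$ for the Moore–Penrose inverse, and $\mathsf{span}(X)$ for the column space. The relation $X\preceq Y$ says that $Y-X$ is positive semidefinite. Subvectors and submatrices are written $x_{(\boldsymbol I)}$, $X_{(\boldsymbol I,:)}$ and $X_{(\boldsymbol I,\boldsymbol J)}$. The $r$th row of $Z$ is $z_r$, and $P_Z^\perp=I-ZZ^\dagger$.

## 2. Alignment matrix and partition trees

Throughout, $s\ge2$, $N>\ell=\mathsf{rank}(Z)$, and $Z_j=Z_{(\boldsymbol I_j,:)}$, where the sets $\boldsymbol I_j$ cover $\{1,\dots,N\}$. For an index set $\boldsymbol I$ put

$$\mathcal R(\boldsymbol I)=\{y\in\mathbb C^N:\ Z^*y=0,\ \ y_{(r)}=0\text{ for }r\notin\boldsymbol I\}.$$

Then $\Phi_j$ is the orthogonal projector onto $\mathcal R(\boldsymbol I_j)$. The following is a restatement of [5, Definition 2.1].

DEFINITION 2.1. *Consider a rooted binary tree with leaves $1,\dots,s$. For a node $v$, let $\boldsymbol I_v$ be the union of the $\boldsymbol I_j$ over the leaves below $v$. For an interior node $v$ with children $a,b$, let $\boldsymbol O_v=\boldsymbol I_a\cap\boldsymbol I_b$. The tree is a* partition tree *if every $Z_{(\boldsymbol O_v,:)}$ has full column rank. The collection is* fully overlapped *if it has a partition tree.*

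The *height* $h$ is the largest number of interior nodes on a path from the root to a leaf. For an interior node set

$$\tau_v=\frac{t_a}{\sqrt{1+t_a^2}}\,\frac{t_b}{\sqrt{1+t_b^2}},\qquad t_i=\big\|Z_{(\boldsymbol I_i\setminus\boldsymbol O_v,:)}Z_{(\boldsymbol O_v,:)}^\dagger\big\|, \tag{2.1}$$

where an empty matrix has norm zero. The bound $\alpha(\boldsymbol Z)$ of [5] is the value at the root of the recursion

$$\alpha_j=1\ \text{ at the leaves},\qquad \alpha_v=(1-\tau_v)\min\{\alpha_a,\alpha_b\}. \tag{2.2}$$

Multiplying $Z$ on the right by a nonsingular matrix changes neither $P$ nor $\tau_v$. We therefore assume $Z^*Z=I$.

We need a standard fact about sums of projectors (cf. [8]).

LEMMA 2.2. *Let $S=\sum_i\Pi_i$ be a sum of orthogonal projectors, and let $y\in\mathsf{span}(S)$. Among the splittings $y=\sum_iy_i$ with $y_i\in\mathsf{span}(\Pi_i)$, the sum $\sum_i\|y_i\|^2$ has the unique minimizer $y_i=\Pi_iS^\dagger y$. The minimum is $y^*S^\dagger y$.*

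*Proof.* These $y_i$ form a splitting with the stated value. Any other splitting is $y_i+d_i$ with $d_i\in\mathsf{span}(\Pi_i)$ and $\sum_id_i=0$. The cross term $\sum_id_i^*y_i=(\sum_id_i)^*S^\dagger y$ vanishes. ◻

## 3. The case of two submatrices

Let $\boldsymbol I_a,\boldsymbol I_b$ be index sets with intersection $\boldsymbol O$, and suppose $H=Z_{(\boldsymbol O,:)}^*Z_{(\boldsymbol O,:)}$ is nonsingular. Let $\Pi_a,\Pi_b$ be the orthogonal projectors onto $\mathcal R(\boldsymbol I_a),\mathcal R(\boldsymbol I_b)$, and put

$$S=\Pi_a+\Pi_b,\qquad \mathcal R=\mathcal R(\boldsymbol I_a\cup\boldsymbol I_b).$$

By [5, Theorem 3.4], the nonzero eigenvalues of $S$ are at least $1-\tau$, with $\tau$ as in (2.1). This is immediate if one index set contains the other.

The product (2.2) charges this loss to every direction in $\mathcal R$. We shall see that only $\ell$ directions need to be charged.

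For $y\in\mathcal R$ define

$$m(y)=Z_{(\boldsymbol I_a\setminus\boldsymbol O,:)}^*\,y_{(\boldsymbol I_a\setminus\boldsymbol O)}+\tfrac12Z_{(\boldsymbol O,:)}^*\,y_{(\boldsymbol O)}\in\mathbb C^\ell.$$

A splitting $y=y^a+y^b$ into vectors supported in $\boldsymbol I_a$ and $\boldsymbol I_b$ is determined outside $\boldsymbol O$. On $\boldsymbol O$ it has the form

$$y^a_{(\boldsymbol O)}=\tfrac12y_{(\boldsymbol O)}-u,\qquad y^b_{(\boldsymbol O)}=\tfrac12y_{(\boldsymbol O)}+u. \tag{3.1}$$

The two parts lie in $\mathcal R(\boldsymbol I_a)$ and $\mathcal R(\boldsymbol I_b)$ exactly when $Z_{(\boldsymbol O,:)}^*u=m(y)$. Moreover,

$$\|y^a\|^2+\|y^b\|^2=\|y\|^2-\tfrac12\|y_{(\boldsymbol O)}\|^2+2\|u\|^2.$$

The admissible $u$ of least norm is $Z_{(\boldsymbol O,:)}H^{-1}m(y)$, and it is the only admissible one if $|\boldsymbol O|=\ell$. Together with Lemma 2.2, this proves the following.

LEMMA 3.1. *We have $\mathsf{span}(S)=\mathcal R(\boldsymbol I_a)+\mathcal R(\boldsymbol I_b)=\mathcal R$, and the sum is direct if $|\boldsymbol O|=\ell$. For $y\in\mathcal R$, the splitting of least norm is* (3.1) *with $u=Z_{(\boldsymbol O,:)}H^{-1}m(y)$, and*

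$$y^*S^\dagger y=\|y\|^2-\tfrac12\|y_{(\boldsymbol O)}\|^2+2\,m(y)^*H^{-1}m(y). \tag{3.2}$$

By (3.2), $y^*S^\dagger y\le\|y\|^2$ on the subspace $m(y)=0$, whose codimension in $\mathcal R$ is at most $\ell$. Hence $S$ has at most $\ell$ eigenvalues in $(0,1)$. Call them $\lambda_1,\dots,\lambda_p$, take orthonormal eigenvectors $x_1,\dots,x_p$, and set

$$B=\big(\sqrt{1-\lambda_1}\,x_1,\ \dots,\ \sqrt{1-\lambda_p}\,x_p\big), \tag{3.3}$$

with $B=0$ if $p=0$. Note that $\|B\|\le1$ and $\mathsf{span}(B)\subset\mathcal R$.

THEOREM 3.2. *Let $F$ be a linear map from $\mathcal R$ into a Euclidean space, and suppose $\|Fy\|^2\le\rho\,y^*S^\dagger y$ for all $y\in\mathcal R$, where $\rho>0$. Then*

$$\|F\|^2\le\rho+\|FB\|^2\le\frac{\rho}{1-\tau}. \tag{3.4}$$

*Proof.* The matrix $\widehat S=S+BB^*$ has column space $\mathcal R$, and its nonzero eigenvalues are at least $1$. For $y\in\mathcal R$ let $g=\widehat S^\dagger y$, so that $y=Sg+BB^*g$. The hypothesis and the Cauchy–Schwarz inequality give

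$$\|Fy\|\le\sqrt\rho\,(g^*Sg)^{1/2}+\|FB\|\,\|B^*g\|\le(\rho+\|FB\|^2)^{1/2}(g^*\widehat Sg)^{1/2}.$$

Since $g^*\widehat Sg=y^*\widehat S^\dagger y\le\|y\|^2$, the first inequality follows.

Next, $B^*S^\dagger B$ is diagonal with entries $(1-\lambda_i)/\lambda_i\le\tau/(1-\tau)$. So $\|FB\|^2\le\rho\tau/(1-\tau)$, which gives the second inequality. ◻

REMARK 3.1. Finding $B$ is an eigenvalue problem of order at most $3\ell$. Consider the vectors supported in $\boldsymbol I_a\cup\boldsymbol I_b$ that agree with some vector of $\mathsf{span}(Z)$ on each of $\boldsymbol I_a\setminus\boldsymbol O$, $\boldsymbol O$ and $\boldsymbol I_b\setminus\boldsymbol O$. They form an invariant subspace of $S$. On its orthogonal complement, $S$ acts as a sum of two coordinate projectors and has only integer eigenvalues.

## 4. The case of a fully overlapped collection

Fix a partition tree. For a node $v$, write $\mathcal R_v=\mathcal R(\boldsymbol I_v)$, and let $P_v$ be the sum of the $\Phi_j$ over the leaves below $v$. Lemma 3.1 and induction give $\mathsf{span}(P_v)=\mathcal R_v$. In particular, $\mathsf{null}(P)=\mathsf{span}(Z)$.

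For an interior node $v$, let $S_v$ and $B_v$ be the matrices of Section 3 for its children $a,b$. Define linear maps $F_v$ on $\mathcal R_v$ by

$$F_jy=y\ \text{ at the leaves},\qquad F_vy=(F_ay^a,\ F_by^b),$$

where $y=y^a+y^b$ is the explicit least norm splitting of Lemma 3.1. Thus $F_vy$ lists one vector in $\mathcal R_j$ for each leaf $j$ below $v$, and these vectors sum to $y$. The new recursion is

$$\rho_j=1\ \text{ at the leaves},\qquad \rho_v=\max\{\rho_a,\rho_b\}+\|F_vB_v\|^2,\qquad \beta(\boldsymbol Z)=1/\rho_{\rm root}. \tag{4.1}$$

To compute an increment, one passes at most $\ell$ vectors down the tree and takes the norm of the Gram matrix of the results.

We also consider a variant that requires solving linear systems. Let $\widehat\rho_v$ and $\widehat\beta(\boldsymbol Z)$ be given by (4.1) with the increment $\|B_v^*P_v^\dagger B_v\|$.

THEOREM 4.1. *Let $\boldsymbol Z$ be fully overlapped, and compute $\alpha,\beta,\widehat\beta$ from the same partition tree, of height $h$. Let $\lambda_0$ be the least value of $\lambda^+_{\min}(P_v)$ over the nodes with $P_v\ne0$.*

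1. *We have $\alpha(\boldsymbol Z)\le\beta(\boldsymbol Z)$ and $\beta(\boldsymbol Z)P_Z^\perp\preceq P$.*
2. *We have $\beta(\boldsymbol Z)\le\widehat\beta(\boldsymbol Z)\le\lambda_0\le(h+1)\widehat\beta(\boldsymbol Z)$.*
3. *If $|\boldsymbol O_v|=\ell$ at every interior node, then*
$$\beta(\boldsymbol Z)\le\lambda^+_{\min}(P)\le(h+1)\,\beta(\boldsymbol Z). \tag{4.2}$$

*Proof.* We show by induction that $\|F_v\|^2\le\rho_v\le1/\alpha_v$. This is clear at the leaves. At an interior node put $\rho=\max\{\rho_a,\rho_b\}$. Then

$$\|F_vy\|^2\le\rho\,(\|y^a\|^2+\|y^b\|^2)=\rho\,y^*S_v^\dagger y,$$

and Theorem 3.2 yields $\|F_v\|^2\le\rho_v\le\rho/(1-\tau_v)\le1/\alpha_v$. By Lemma 2.2,

$$y^*P_v^\dagger y\le\|F_vy\|^2\qquad(y\in\mathcal R_v). \tag{4.3}$$

At the root this gives $\|P^\dagger\|\le1/\beta(\boldsymbol Z)$, which proves Item 1.

Inequality (4.3) also gives $\widehat\rho_v\le\rho_v$. We claim that $\|P_v^\dagger\|\le\widehat\rho_v$, which is again clear at the leaves. If it holds for the children of $v$, then $S_v\preceq\widehat\rho P_v$ with $\widehat\rho=\max\{\widehat\rho_a,\widehat\rho_b\}$. Both matrices have column space $\mathcal R_v$, so $P_v^\dagger\preceq\widehat\rho S_v^\dagger$. Theorem 3.2 with $F=(P_v^\dagger)^{1/2}$ proves the claim. As $\widehat\rho_v\le\widehat\rho_{\rm root}$, we obtain $\widehat\beta\le\lambda_0$.

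Conversely, every increment $\|B_v^*P_v^\dagger B_v\|$ is at most $1/\lambda_0$. Also $1\le1/\lambda_0$, because some $\Phi_j$ is a nonzero projector. Hence $\widehat\rho_{\rm root}\le(h+1)/\lambda_0$, and Item 2 follows.

Under the hypothesis of Item 3, the sum of the $\mathcal R_j$ over all leaves is direct by Lemma 3.1. Splittings are then unique, so Lemma 2.2 gives

$$\|F_vy\|^2=y^*P_v^\dagger y=y^*P^\dagger y\qquad(y\in\mathcal R_v).$$

Therefore $\beta=\widehat\beta$ and $\lambda_0=\lambda^+_{\min}(P)$, and Item 2 applies. ◻

REMARK 4.1. A recursive lower bound that can only decrease towards the root, as (2.2) does, never exceeds $\lambda_0$. By Item 2, $\widehat\beta$ is optimal among such bounds up to the factor $h+1$, for every fully overlapped collection and every partition tree.

Some hypothesis is needed in Item 3. If $s=3$ and $Z_3=Z$, then $\lambda^+_{\min}(P)\ge1$, while a tree that first merges $Z_1$ and $Z_2$ can have arbitrarily small $\lambda_0$.

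EXAMPLE 4.1. The random chains tested in [5, Figure 4.1] have overlaps of exactly $\ell$ rows. With a balanced tree, $\beta(\boldsymbol Z)$ is within a factor $1+\lceil\log_2s\rceil$ of $\lambda^+_{\min}(P)$ for each of them.

EXAMPLE 4.2. As in [5, Example 4.4], let $z_r=(1,\ r)$, $\boldsymbol I_j=\{j,j+1,j+2\}$ and $s=N-2$. By induction, the leaves below any node of any partition tree are consecutive, and $|\boldsymbol O_v|=2$.

For a node with $n$ leaves, [5, (4.6)] states that

$$\lambda^+_{\min}(P_v)\ge\frac83\sin^4\frac{\pi}{2(n+1)}\ge\frac{8}{3(n+1)^4}.$$

So its increment in (4.1) is at most $\frac38(n+1)^4$. In a balanced tree, an interior node at depth $k$ has $n+1\le3s/2^k$. Summing over $k$ gives $1/\beta\le1+\frac38\cdot81\cdot\frac{16}{15}s^4\le33s^4$.

The vector $x_{(r)}=r^2$ has $x^*Px=2s/3$ and $\|P_Z^\perp x\|^2=N(N^2-1)(N^2-4)/180$. Consequently

$$\frac1{33s^4}\le\beta(\boldsymbol Z)\le\lambda^+_{\min}(P)\le\frac{120}{s^4}.$$

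Now consider $\alpha$ for an arbitrary partition tree. If the smaller child of $v$ has $n$ leaves, both matrices in (2.1) have an entry at least $n+1$. Hence $1-\tau_v\le(n+1)^{-2}$.

Start at a node with $p\ge2$ leaves, and move to the larger child until at most $p/2$ leaves remain. More than $p/4$ leaves then remain, and the discarded children have at least $p/2$ leaves in total. The factors collected on the way have product at most $(p/2)^{-2}$. Repeating this $k$ times from the root shows that $\alpha(\boldsymbol Z)=O(s^{-2k})$ for every fixed $k$, uniformly over all partition trees.

## 5. The case of a connected partitioning graph

The *partitioning graph* joins $i\neq j$ when $Z_{(\boldsymbol I_i\cap\boldsymbol I_j,:)}$ has full column rank. Assume that it is connected, and fix a spanning tree $T$ of it. We now derive a bound in which no depth appears.

Let $\mu_r$ be the number of sets $\boldsymbol I_j$ that contain $r$, and let $\mu=\max_r\mu_r\ge2$. Let $T_r$ be the subgraph of $T$ induced by $\{j:r\in\boldsymbol I_j\}$. We call $T$ a *junction tree* if every $T_r$ is connected. In the sequentially fully overlapping case of [5, Example 4.3], the path $1,2,\dots,s$ is a junction tree and $\mu=2$, whatever the sizes of the overlaps.

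To each vertex $j$ and each edge $e=\{i,j\}$ attach the positive definite matrices

$$G_j=\sum_{r\in\boldsymbol I_j}\frac{z_r^*z_r}{\mu_r},\qquad H_e=\sum_{r\in\boldsymbol I_i\cap\boldsymbol I_j}z_r^*z_r.$$

The *weight* of a vertex set $\mathcal S$ is $G(\mathcal S)=\sum_{j\in\mathcal S}G_j$. The total weight is $Z^*Z=I$.

Deleting an edge $e$ divides $T$ into two sides. Let $C_{ee}$ be the product of their weights. It is positive definite, because the two weights are positive definite and sum to $I$. For an edge $f\ne e$, let $W_{e|f}$ be the weight of the side of $e$ that does not contain $f$, and put $C_{fe}=W_{f|e}W_{e|f}$. Define

$$\Gamma_e=C_{ee}^{-1/2}\Big(\sum_fC_{fe}^*H_f^{-1}C_{fe}\Big)C_{ee}^{-1/2},\qquad\gamma=\max_e\|\Gamma_e\|, \tag{5.1}$$

where $e$ and $f$ run over all edges of $T$.

THEOREM 5.1. *Let $T$ be a spanning tree of the partitioning graph. Put $\kappa=2\ell$ if $T$ is a path, and $\kappa=12\ell^2$ otherwise. Then*

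$$\frac{1}{1+\kappa\mu\gamma}\,P_Z^\perp\preceq P. \tag{5.2}$$

*If $T$ is a junction tree, then with $\theta=2-2\cos(\pi/\mu)$,*

$$\theta\gamma-\frac12\le\frac1{\lambda^+_{\min}(P)}\le1+\kappa\mu\gamma. \tag{5.3}$$

Each $\Phi_j$ is dominated by the coordinate projector for $\boldsymbol I_j$, so $\|P\|\le\mu$. For a junction tree, (5.3) therefore shows that the ratio of $\lambda^+_{\min}(P)$ to the bound (5.2) is at most $\mu+\kappa\mu(1+\mu/2)/\theta$. For a chain with $\mu=2$, the ratio is at most

$$2\ell+(\ell+1)\lambda^+_{\min}(P)\le4\ell+2.$$

The proof occupies the next two subsections.

### 5.1. Reduction to a sum over edges

Consider vectors indexed by the pairs $(j,r)$ with $r\in\boldsymbol I_j$. The formula $(Jx)_{(j,r)}=x_{(r)}/\sqrt{\mu_r}$ defines an isometry $J$ from $\mathbb C^N$ into this space. Let $Y=JZ$, and let $Y_{\mathcal S}$ be $Y$ with the rows $(j,r)$, $j\notin\mathcal S$, replaced by zero. Then $Y^*Y=I$ and $Y_{\mathcal S}^*Y_{\mathcal S'}=G(\mathcal S\cap\mathcal S')$.

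Choose a root of $T$, at an end if $T$ is a path. Let $\mathcal S_e$ be the side of $e$ without the root, and put

$$W_e=G(\mathcal S_e),\qquad U_e=(I-YY^*)Y_{\mathcal S_e},\qquad K=\sum_eU_eH_e^{-1}U_e^*.$$

Any two of the sets $\mathcal S_e$ are nested or disjoint. In each case

$$U_f^*U_e=G(\mathcal S_f\cap\mathcal S_e)-W_fW_e=\pm C_{fe},\qquad U_e^*U_e=C_{ee}. \tag{5.4}$$

So $\widehat U_e=U_eC_{ee}^{-1/2}$ has orthonormal columns, and

$$\Gamma_e=\widehat U_e^*K\widehat U_e,\qquad\gamma\le\|K\|. \tag{5.5}$$

LEMMA 5.2. *We have $P_Z^\perp\preceq(1+\mu\|K\|)P$. If $T$ is a junction tree, then also $\theta\|K\|-\frac12\le1/\lambda^+_{\min}(P)$.*

*Proof.* Take $c_1,\dots,c_s\in\mathbb C^\ell$. For $e=\{i,j\}$ with $j\in\mathcal S_e$, let $\delta_e=c_j-c_i$. Put $E=\sum_e\delta_e^*H_e\delta_e$. The $\delta_e$ can be prescribed freely, so

$$\|K\|=\max_{E=1}\Big\|\sum_eU_e\delta_e\Big\|^2. \tag{5.6}$$

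Define $\xi_{(j,r)}=z_rc_j/\sqrt{\mu_r}$ and $\bar x=J^*\xi$. Thus $\bar x_{(r)}$ is the mean of the numbers $z_rc_j$ over the vertices $j$ of $T_r$. Let

$$\nu_r=\sum_{j\in T_r}|z_rc_j-\bar x_{(r)}|^2,\qquad\nu=\sum_r\nu_r.$$

We record three relations.

First, $\xi=Yc_{\rm root}+\sum_eY_{\mathcal S_e}\delta_e$, and $\xi-J\bar x$ is orthogonal to $\mathsf{span}(J)\supset\mathsf{span}(Y)$. Hence

$$\Big\|\sum_eU_e\delta_e\Big\|^2=\|(I-YY^*)\xi\|^2=\|P_Z^\perp\bar x\|^2+\sum_r\frac{\nu_r}{\mu_r}. \tag{5.7}$$

Second, $E=\sum_r\sum_{\{i,j\}\in T_r}|z_rc_i-z_rc_j|^2$. The Laplacian eigenvalues of a graph on $n$ vertices are at most $n$. If the graph is connected and $n\ge2$, the nonzero ones are at least $2-2\cos(\pi/n)$ [2]. Applied to each $T_r$, this gives

$$E\le\mu\nu,\qquad\text{and}\qquad E\ge\theta\nu\ \text{ for a junction tree}. \tag{5.8}$$

Third, for every $x\in\mathbb C^N$,

$$x^*Px\le\sum_j\|x_{(\boldsymbol I_j)}-Z_jc_j\|^2=\sum_r\mu_r|x_{(r)}-\bar x_{(r)}|^2+\nu, \tag{5.9}$$

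with equality if $c_j=Z_j^\dagger x_{(\boldsymbol I_j)}$ for all $j$.

Given $x$, make this choice of the $c_j$. By (5.6)–(5.9),

$$\|P_Z^\perp x\|\le\|x-\bar x\|+(\mu\|K\|\nu)^{1/2}\le(1+\mu\|K\|)^{1/2}(x^*Px)^{1/2}.$$

This is the first assertion. Since $PZ=0$, it also gives $\mathsf{null}(P)=\mathsf{span}(Z)$.

For the second assertion, choose the $c_j$ to attain the maximum in (5.6). Then $\nu\le1/\theta$ by (5.8), and $\bar x^*P\bar x\le\nu$ by (5.9). Since $\nu_r=0$ whenever $\mu_r=1$, (5.7) gives $\|K\|\le\nu/\lambda^+_{\min}(P)+\nu/2$. ◻

### 5.2. The norm of the sum

By (5.5) and Lemma 5.2, it remains to prove $\|K\|\le\kappa\gamma$. The next lemma is what removes the dependence on the length of a path.

LEMMA 5.3. *Let $X_1,\dots,X_n$ be matrices and $Q_1,\dots,Q_n$ orthogonal projectors such that*

$$X_i^*X_j=X_i^*Q_kX_j\qquad\text{whenever } i\le k\le j. \tag{5.10}$$

*Then $A=\sum_iX_iX_i^*$ satisfies $\|A\|\le2\max_k\operatorname{tr}(Q_kA)$.*

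*Proof.* We must bound $\|\sum_iX_ig_i\|^2$ when $\sum_i\|g_i\|^2=1$. Cut $[0,1)$ into consecutive half-open intervals of lengths $\|g_1\|^2,\dots,\|g_n\|^2$, some of which may be empty. For $t$ in the $i$th interval put

$$u(t)=X_ig_i/\|g_i\|^2,\qquad Q(t)=Q_i.$$

Then $\sum_iX_ig_i=\int_0^1u(t)\,dt$. The midpoint $p=(t+t')/2$ lies between $t$ and $t'$, so (5.10) gives

$$|u(t)^*u(t')|=|u(t)^*Q(p)u(t')|\le\tfrac12\|Q(p)u(t)\|^2+\tfrac12\|Q(p)u(t')\|^2.$$

Integrate, use the symmetry in $t$ and $t'$, and change the variable $t'$ to $p$:

$$\Big\|\int_0^1u\Big\|^2\le\int_0^1\!\!\int_0^1\big\|Q\big(\tfrac{t+t'}2\big)u(t)\big\|^2dt'\,dt\le2\int_0^1\!\!\int_0^1\|Q(p)u(t)\|^2\,dt\,dp.$$

Finally, for each $k$,

$$\int_0^1\|Q_ku(t)\|^2dt=\sum_{g_i\ne0}\frac{\|Q_kX_ig_i\|^2}{\|g_i\|^2}\le\sum_i\|Q_kX_i\|^2\le\operatorname{tr}(Q_kA).\qquad ◻$$

For branching trees we use the matrix Carleson embedding theorem of Culiuc and Treil [1, Theorem 1.1], with the constant $4\ell^2$ of Kraus, Moucha and Roth [4]. Take the matrix measure with mass $G_j$ at the vertex $j$, and the filtration whose atoms are the sets $\mathcal S_e$ and the single vertices. The theorem then reads as follows.

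LEMMA 5.4 ([1, 4]). *Let $R_f\succeq0$ be $\ell\times\ell$ matrices such that $\sum_{f:\,\mathcal S_f\subseteq\mathcal S_e}W_fR_fW_f\preceq b\,W_e$ for every edge $e$. Then for all $c_1,\dots,c_s\in\mathbb C^\ell$,*

$$\sum_e\Big\|R_e^{1/2}\sum_{j\in\mathcal S_e}G_jc_j\Big\|^2\le4\ell^2b\sum_jc_j^*G_jc_j.$$

*Proof of Theorem 5.1.* Consider first the edges of a path that starts at the root. Their sets $\mathcal S_e$ are nested. Put $Q_k=\widehat U_k\widehat U_k^*$. For $\mathcal S_e\subseteq\mathcal S_k\subseteq\mathcal S_f$, (5.4) gives

$$U_e^*Q_kU_f=W_e(I-W_k)\,[W_k(I-W_k)]^{-1}\,W_k(I-W_f)=W_e(I-W_f)=U_e^*U_f.$$

So Lemma 5.3 applies to $X_e=U_eH_e^{-1/2}$. The sum over the path is dominated by $K$, and therefore

$$\Big\|\sum_{e\text{ in the path}}U_eH_e^{-1}U_e^*\Big\|\le2\max_k\operatorname{tr}\Gamma_k\le2\ell\gamma. \tag{5.11}$$

This finishes the proof when $T$ is a path.

In general, call $e$ *light* if $W_e\preceq\frac12I$, and *heavy* otherwise. The heavy edges whose sets $\mathcal S_e$ are minimal under inclusion have disjoint sets $\mathcal S_e$. Each has $\operatorname{tr}W_e>\frac12$, so there are fewer than $2\ell$ of them. Every heavy edge lies on the path from the root to one of these. By (5.11), the heavy edges contribute at most $4\ell^2\gamma$ to $\|K\|$.

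Let $R_f=H_f^{-1}$ for light $f$, and $R_f=0$ for heavy $f$. Put $M_e=\sum_{f:\,\mathcal S_f\subseteq\mathcal S_e}W_fR_fW_f$. By (5.4) and (5.5),

$$(I-W_e)M_e(I-W_e)\preceq U_e^*KU_e\preceq\gamma\,W_e(I-W_e).$$

For light $e$ it follows that $M_e\preceq\gamma W_e(I-W_e)^{-1}\preceq2\gamma W_e$. For heavy $e$, the matrix $M_e$ is the sum of the $M_f$ over the light edges $f$ whose sets $\mathcal S_f\subset\mathcal S_e$ are maximal. These sets are disjoint, so again $M_e\preceq2\gamma W_e$.

Now let $\xi$ be any vector with $Y^*\xi=0$, and put $c_j=G_j^{-1}Y_{\{j\}}^*\xi$. Then

$$U_e^*\xi=\sum_{j\in\mathcal S_e}G_jc_j,\qquad\sum_jc_j^*G_jc_j\le\|\xi\|^2.$$

Since also $U_e^*Y=0$, Lemma 5.4 with $b=2\gamma$ shows that the light edges contribute at most $8\ell^2\gamma$ to $\|K\|$. Thus $\|K\|\le12\ell^2\gamma$. ◻

REMARK 5.1. A chain could also be handled by a matrix Hardy inequality in the spirit of [7]. Such inequalities are the subject of the recent preprint [13], which is not used here. The matrix $\Gamma_e$ takes the edges on both sides of $e$ into account, and Lemma 5.3 uses both sides to obtain a factor linear in $\ell$.

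The following example shows that this factor is optimal for every $\ell$.

EXAMPLE 5.1. For a chain with $\mu=2$, (5.3) and Lemma 5.2 read

$$2\gamma-\tfrac12\le\frac1{\lambda^+_{\min}(P)}\le4\ell\gamma+1,\qquad 2\|K\|-\tfrac12\le\frac1{\lambda^+_{\min}(P)}\le2\|K\|+1. \tag{5.12}$$

Number the edges $1,\dots,n$, where $n=s-1$, and take $s$ as the root. By (5.4), $\|K\|$ and $\gamma$ depend only on the $G_j$ and on $R_e=H_e^{-1}$, and they are continuous in the $R_e$.

Any positive definite $G_j$ with sum $I$ can be realized together with any positive definite $R_e$, up to a common scale factor in the $R_e$. Indeed, put $H_e=\varepsilon R_e^{-1}$ and $H_0=H_s=0$, with $\varepsilon>0$ small. Let $Z_e$ and $Z_{e+1}$ share the rows of $H_e^{1/2}$, and let the remaining rows of $Z_j$ be those of $(G_j-\frac12H_{j-1}-\frac12H_j)^{1/2}$.

Both $\|K\|$ and $\gamma$ are then proportional to $1/\varepsilon$. By (5.12),

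$$\frac1{\gamma\,\lambda^+_{\min}(P)}\longrightarrow\frac{2\|K\|}\gamma\qquad(\varepsilon\to0).$$

For $s=2$ we have $\|K\|=\gamma$, so the coefficient $2$ of $\gamma$ cannot be raised. To show that $4\ell$ cannot be lowered, it suffices by continuity to find positive semidefinite $R_e$ with $\|K\|/\gamma$ arbitrarily close to $2\ell$.

Let $0<\eta<1$, $q_i=1-\eta^i$, $D=\operatorname{diag}(q_1,\dots,q_\ell)$, and $\sigma=(\sqrt{1-q_i})_{i=1}^\ell$. Choose

$$W_e=(I+D^{2e})^{-1},\qquad R_e=C_{ee}^{-1/2}\sigma\sigma^*C_{ee}^{-1/2}\qquad(1\le e\le n).$$

The $W_e$ increase strictly between $0$ and $I$, so they determine positive definite $G_j$. From (5.4), $\widehat U_e^*\widehat U_f=D^{|e-f|}$. Hence

$$\Gamma_e=\sum_fD^{|e-f|}\sigma\sigma^*D^{|e-f|}\preceq\sum_{k\in\mathbb Z}D^{|k|}\sigma\sigma^*D^{|k|}=\Big(\sigma_i\sigma_j\frac{1+q_iq_j}{1-q_iq_j}\Big)_{i,j}.$$

The diagonal entries of the last matrix are at most $1$, and its other entries lie between $0$ and $2\sqrt\eta$. So $\gamma\le1+2\ell\sqrt\eta$ for every $n$.

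On the other hand, $\|K\|$ is the norm of the Gram matrix of the vectors $\widehat U_e\sigma$. Testing it on the vector of ones gives

$$\|K\|\ge\frac1n\sum_{e,f}\sigma^*D^{|e-f|}\sigma\ \longrightarrow\ \sum_{i=1}^\ell(1+q_i)\qquad(n\to\infty).$$

Taking $\eta$ small and then $n$ large brings $\|K\|/\gamma$ arbitrarily close to $2\ell$.

## 6. Collections not necessarily fully overlapped

The equality $\mathsf{null}(P)=\mathsf{span}(Z)$ can hold without full overlap [5, Example 4.5], and then neither $\alpha$ nor $\beta$ is defined. Lemma 5.3 still applies.

For $1\le k\le s$, let $\boldsymbol L$ consist of the rows that occur only in submatrices $Z_j$ with $j<k$. Let $\boldsymbol R$ consist of those that occur only with $j>k$, and let $\boldsymbol M$ consist of the remaining rows. The *width* $w$ of the ordered collection is the maximum of $|\boldsymbol M|$ over $k$.

Let $Q_k$ be the block diagonal orthogonal projector whose blocks on $\boldsymbol L,\boldsymbol M,\boldsymbol R$ have the column spaces

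$$\mathsf{span}\big(P_{(\boldsymbol L,\boldsymbol L)}^\dagger P_{(\boldsymbol L,\boldsymbol M)}\big),\qquad\mathbb C^{|\boldsymbol M|},\qquad\mathsf{span}\big(P_{(\boldsymbol R,\boldsymbol R)}^\dagger P_{(\boldsymbol R,\boldsymbol M)}\big).$$

Here $\dagger$ is applied to the indicated submatrix of $P$. The rank of $Q_k$ is at most $3w$.

THEOREM 6.1. *For any collection with $P\ne0$, the number $\omega=\max_k\operatorname{tr}(Q_kP^\dagger)$ satisfies*

$$\frac1{2\omega}\le\lambda^+_{\min}(P)\le\frac{3w}{\omega}.$$

*Proof.* The upper bound follows from $\omega\le3w\|P^\dagger\|$. For the lower bound put $X_j=P^\dagger\Phi_j$, so that $\sum_jX_jX_j^*=P^\dagger$.

Let $i\le k$ and $u=X_ig$. Then $Pu=\Phi_ig$ vanishes on $\boldsymbol R$. Since $P_{(\boldsymbol R,\boldsymbol L)}=0$, we get

$$P_{(\boldsymbol R,\boldsymbol R)}u_{(\boldsymbol R)}=-P_{(\boldsymbol R,\boldsymbol M)}u_{(\boldsymbol M)}.$$

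Because $P\succeq0$, a null vector of $P_{(\boldsymbol R,\boldsymbol R)}$ padded with zeros lies in $\mathsf{null}(P)$, and so is orthogonal to $u$. Therefore

$$u_{(\boldsymbol R)}=-P_{(\boldsymbol R,\boldsymbol R)}^\dagger P_{(\boldsymbol R,\boldsymbol M)}u_{(\boldsymbol M)},$$

and $(I-Q_k)u$ is supported in $\boldsymbol L$.

In the same way, the columns of $(I-Q_k)X_j$ are supported in $\boldsymbol R$ for $j\ge k$. Hence $X_i^*(I-Q_k)X_j=0$, which is (5.10). Lemma 5.3 gives $\|P^\dagger\|\le2\omega$. ◻

Unlike $\gamma$, the number $\omega$ requires solving linear systems with $P$. The estimate is informative when the collection can be ordered with small width.

## 7. Conclusions

For every fully overlapped collection, the losses in successive merges can be added instead of multiplied, and the resulting bound is at least as large as that of [5]. With overlaps of exactly $\ell$ rows, it is within a factor $h+1$ of $\lambda^+_{\min}(P)$. With a junction tree, formula (5.1) determines $\lambda^+_{\min}(P)$ up to a factor depending only on $\ell$ and $\mu$, and its coefficients are optimal for chains with $\mu=2$.

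Two questions are not settled here.

1. For well sampled manifolds of dimension two or more, the overlaps form many cycles and the width is large. The lower bounds of Sections 4 and 5 remain valid under their hypotheses, but we have not shown them to be tight. Is there a closed formula that is tight in this case?
2. When all overlaps have exactly $\ell$ rows, can the recursion (4.1) be refined so that the factor $h+1$ in (4.2) is replaced by one depending only on $\ell$?
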